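# Exact Confidence Bounds on the Actual Error of Linear Discriminant Analysis with Unknown Means and Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

In a small-sample study, any statement about the error of a designed classifier has to come from the data used to design it. The exact distributional results available for Linear Discriminant Analysis (LDA) involve the population parameters, and they cease to be exact when these are estimated. This paper constructs exact confidence bounds that involve no unknown parameter. The model consists of two Gaussian classes with unknown means and an unknown common covariance matrix, with $n$ training points in dimension $p\le n-2$. For equal class sizes, we obtain a randomized upper bound on the actual error of the classifier designed on the whole sample. Its coverage equals the nominal level for every $n$, $p$ and parameter value. For arbitrary class sizes, we obtain an exact randomized lower bound on the area under the ROC curve. The error bound can be chosen, still exact at every sample size, so that its randomization becomes negligible when $n\to\infty$, $p/n$ tends to a limit below one, and the Mahalanobis distance is fixed and positive. In this limit, no valid affine-invariant bound is tighter on average over any smooth, compactly supported weighting of that distance. This includes bounds based on resubstitution or cross-validation.

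**Keywords:** Classification, Error Estimation, Linear Discriminant Analysis, Exact Confidence Bounds, Nuisance Parameters, Similar Tests.

## 1 Introduction

A report on a diagnostic classifier should say how large its error may be. When labeled specimens are scarce, setting some aside for testing weakens the classifier, while error estimates computed on the training data can be unreliable [1, 2]. One would like to design the classifier on all the data and still bound its *actual* error, the error that this particular classifier will make on future cases, with a known level of confidence.

Zollanvari, Braga-Neto and Dougherty [3] approached this problem for Gaussian LDA through the joint distribution of the actual error and its resubstitution or leave-one-out estimate. They found this distribution exactly in one dimension, approximated it in higher dimensions with known covariance, and derived bounds on the actual error given the estimate. These bounds are functions of the population parameters, which in applications are replaced by estimates. The replacement is justified only in large samples. Nor can the parameters be removed from a conditional bound of that form. The actual error is $1/2$ when the class means coincide, so a function of the error estimate that is conditionally valid for all parameters is never below $1/2$. We therefore ask for a confidence bound in the usual sense, with coverage exactly $1-\alpha$ whatever the means and covariance may be.

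The question has a long history. John [4] studied the distribution of the actual error and interval estimation of its expectation, and Bowker [5] represented the discriminant in terms of simple statistics. McLachlan [6] gave confidence intervals for the actual error by asymptotic expansion. For dimension proportional to sample size, there are consistent error estimators [7] and thresholds that control one class-conditional error asymptotically [8]. The intervals proposed for test error in [9–11] are also asymptotic or approximate. The distribution-free bounds of Devroye and Wagner [12] hold in finite samples, but they are conservative, and informative only when $n$ is much larger than $p$.

A closely related problem arises for the out-of-sample Sharpe ratio of an estimated portfolio. Kan, Wang and Zheng [13] give its joint distribution with the in-sample ratio, which depends on an unknown parameter. Pav [14] gives approximate confidence bounds, and leaves open both a coverage guarantee and the effect of estimating the covariance.

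If the covariance is known, conditioning on the fitted direction gives exact inference for the mean separation along it. This is a standard device of selective inference [15, 16]. With estimated covariance and $p\ge2$ the device fails, because the conditional distribution still depends on the Mahalanobis distance between the classes. To our knowledge, no nontrivial exact bound on the actual error has been available in this case.

The present paper constructs one, for equal class sizes and every $p\le n-2$, in three steps.

1. The ratio of the sample variance of the discriminant to its true variance has a known distribution; this is classical [5, 17]. We show that its *conditional* distribution, given the sample Mahalanobis distance and the true separation achieved by the classifier, is also known. The two facts together give an exact bound on that separation.
2. The actual error also depends on the estimated threshold. We remove this dependence exactly, by showing that a certain Volterra equation has a nonnegative solution.
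3. We add corrections that have mean zero under every parameter value, and choose them to make the bound asymptotically optimal among affine-invariant bounds. Generating such corrections with a differential operator is an idea of Wijsman [18]. Our operator reduces in the limit to Stein's operator for the normal law [19].

Like Scheffé's solution of the Behrens–Fisher problem [20], the bounds use randomness beyond the sufficient statistics. After the third step its effect is asymptotically negligible.

Section 2 fixes the notation. Section 3 gives the finite-sample construction. Section 4 gives the refined bound, its optimality and a numerical example. Section 5 concludes, and the longer proofs are in the Appendix.

## 2 Mathematical Preliminaries

The sample consists of $n=n_0+n_1$ independent points in $\mathbb R^p$, of which $n_i\ge1$ come from $N(\mu_i,\Sigma)$, $i=0,1$. The means and the positive definite matrix $\Sigma$ are unknown, and $1\le p\le n-2$ throughout. Let $\hat\mu_0,\hat\mu_1$ be the sample means, $\hat\mu$ their midpoint, $d=\hat\mu_0-\hat\mu_1$, and $S$ the pooled within-class matrix of sums of squares and products. LDA assigns $x$ to class 0 when

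$$W(x)=(x-\hat\mu)^Tw\ge0,\qquad w=S^{-1}d. \tag{1}$$

The actual error $\varepsilon$ is the average of its two class-conditional error probabilities, given the sample. We write $\Phi$ and $\varphi$ for the standard Gaussian distribution function and density, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for $0<\alpha<1$. Put

$$N=n-1,\quad m=N-p,\quad c=\frac1{n_0}+\frac1{n_1},\quad \Delta^2=(\mu_0-\mu_1)^T\Sigma^{-1}(\mu_0-\mu_1),\quad \lambda=\frac{\Delta}{\sqrt c}.$$

The analysis rests on three random variables:

$$F=\sqrt{\frac{d^TS^{-1}d}{c}},\qquad T=\frac{w^T(\mu_0-\mu_1)}{\sqrt{c\,w^T\Sigma w}},\qquad V=\sqrt{\frac{w^TSw}{w^T\Sigma w}}. \tag{2}$$

Only $F$, a multiple of the sample Mahalanobis distance, is observable. The variable $T$ measures the true separation of the classes along $w$. It determines the ROC curve of $W$, and the area under that curve is $\mathrm{AUC}=\Phi(T\sqrt{c/2})$.

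If $n_0=n_1$, then $\hat\mu$ is independent of $(d,S)$. Hence

$$\gamma=\frac{w^T\{\hat\mu-(\mu_0+\mu_1)/2\}}{\sqrt{w^T\Sigma w}}$$

is $N(0,1/n)$ and independent of $(T,F)$, and

$$\varepsilon=e(T/\sqrt n,\gamma),\qquad e(\delta,\gamma)=\tfrac12\left[\Phi(\gamma-\delta)+\Phi(-\gamma-\delta)\right]. \tag{3}$$

The function $e$ decreases strictly from 1 to 0 in $\delta$. Let $R(l,\gamma)$ be the value of $\delta$ at which it equals $\Phi(-l)$. Then $R(l,0)=l$, and implicit differentiation gives $\partial_\gamma R=\tanh(\gamma R)$. Thus $R$ has the sign of $l$, and

$$|l|\le|R(l,\gamma)|\le|l|\,e^{\gamma^2/2}. \tag{4}$$

A *bound* $\bar\varepsilon$ is a function of the sample and of independent auxiliary randomness. It is *exact* at level $1-\alpha$ if $P(\varepsilon\le\bar\varepsilon)=1-\alpha$ for all $\mu_0,\mu_1,\Sigma$. Reporting 1 with probability $1-\alpha$ and 0 otherwise is trivially exact, so exactness is of interest only together with accuracy.

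For a value $f>0$ of $F$, we always write

$$\rho=\frac{f}{\sqrt{1+f^2}},\qquad \sigma=\frac1{\sqrt{1+f^2}}.$$

Finally, for integers $i\ge0$ and real $y$, let

$$Z_i(y)=\int_0^\infty r^ie^{-r^2/2+yr}\,dr. \tag{5}$$

Let $\bar r_i=Z_{i+1}/Z_i$ and $v_i=\bar r_i'$ be the mean and variance of the density proportional to the integrand. For $i=m$, we denote this distribution by $P_y$ and its expectation by $E_y$.

## 3 Exact Bounds

### 3.1 Two Distributions Free of the Parameters

The variables in (2) are unchanged by affine changes of coordinates, so their distribution may be computed with $\Sigma=I$. In that case put $\theta=(\mu_0-\mu_1)/\sqrt c$ and $u=w/\|w\|$, so that $\|\theta\|=\lambda$ and $T=\theta^Tu$.

**Lemma 1.** *(a) For $\Sigma=I$, the density of $(u,F,V)$ at $(u,f,x)$ is a constant, depending only on $n$ and $p$, times*

$$\rho^{p-1}x^m\exp\left\{-\frac{x^2}2-\frac{(xf-t)^2}2-\frac{\sigma^2(\lambda^2-t^2)}2\right\},\qquad t=\theta^Tu. \tag{6}$$

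*Consequently, for all parameter values, $V/\sigma$ has distribution $P_{\rho t}$ given $T=t$ and $F=f$.*

*(b) For all parameter values, $V^2$ is distributed as $\chi^2_m\,\chi^2_{m+1}/(\chi^2_{m+1}+\chi^2_{p-1})$, where the three chi-square variables are independent.*

*Proof.* See Appendix.

The last term in the exponent of (6) is the reason that conditioning on $u$ does not eliminate $\lambda$. However, that term does not contain $x$.

### 3.2 Area Under the ROC Curve

Let

$$G(x)=\frac{x^m}{x^m+x_\alpha^m},$$

where $x_\alpha>0$ is the unique number for which $E\,G(V)=1-\alpha$. By Lemma 1(b), it depends only on $n$, $p$ and $\alpha$. Define

$$C_0(t,f)=E_{\rho t}\,G(\sigma r)=\frac1{Z_m(\rho t)}\int_0^\infty G(\sigma r)\,r^me^{-r^2/2+\rho tr}\,dr. \tag{7}$$

The derivative of $C_0$ in $t$ is $\rho$ times the covariance of $G(\sigma r)$ and $r$, which is positive. The distribution $P_y$ concentrates at 0 as $y\to-\infty$ and escapes to infinity as $y\to\infty$. Hence $C_0(\cdot,f)$ is a strictly increasing distribution function. By Lemma 1(a), $C_0(T,F)=E[G(V)\mid T,F]$, so that

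$$E\,C_0(T,F)=1-\alpha\quad\text{for all }\mu_0,\mu_1,\Sigma. \tag{8}$$

This proves the following result.

**Theorem 1.** *Let the class sizes be arbitrary and $1\le p\le n-2$. Let $U$ be uniform on $(0,1)$ and independent of the sample, and let $L$ solve $C_0(L,F)=U$. Then, for all $\mu_0,\mu_1,\Sigma$,*

$$P(T\ge L)=P\left(\mathrm{AUC}\ge\Phi\big(L\sqrt{c/2}\big)\right)=1-\alpha.$$

The argument uses only a Gaussian vector and an independent Wishart matrix with $m+p-1$ degrees of freedom. It therefore also gives an exact randomized bound on the out-of-sample Sharpe ratio of the sample Markowitz portfolio [13, 14], for i.i.d. Gaussian returns with more observations than assets.

### 3.3 Actual Error

By (3), the error depends on the unobserved threshold displacement $\gamma$ as well as on $T$. The next lemma absorbs $\gamma$ with no loss of coverage, provided that the distribution of $L$ does not fall off too quickly.

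**Lemma 2.** *Let $\gamma\sim N(0,1/n)$. Let $H$ be a distribution function with a continuously differentiable density $h$ such that $nh(\delta)+\delta h'(\delta)\ge0$ for all $\delta$. Then there is a real random variable $\ell$, independent of $\gamma$, such that*

$$P\big(e(\delta,\gamma)\le\Phi(-\ell)\big)=H(\delta)\quad\text{for every real }\delta. \tag{9}$$

*Proof.* See Appendix.

The proof obtains the law of $\ell$ as a limit of solutions of triangular linear systems. Note that (9) says that $R(\ell,\gamma)$ has distribution function $H$.

Call a smooth function $C$ on $\mathbb R\times(0,\infty)$ a *generator* if:

- (C1) $C(\cdot,f)$ is a distribution function for every $f$;
- (C2) $E\,C(T,F)=1-\alpha$ for all parameter values;
- (C3) $n\,\partial_tC+t\,\partial_t^2C\ge0$ everywhere.

Any strictly increasing distribution function on $(0,\infty)$ with $E\,G(V)=1-\alpha$ would have served as $G$ in Theorem 1. The log-logistic form was chosen to secure (C3).

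**Lemma 3.** *$C_0$ is a generator.*

*Proof.* See Appendix.

Given a generator $C$ and the observed value $F=f$, apply Lemma 2 to $H(\delta)=C(\sqrt n\,\delta,f)$, draw $\ell$ from the resulting law, and report

$$\bar\varepsilon_C=\Phi(-\ell). \tag{10}$$

**Theorem 2.** *Let $n_0=n_1$, $1\le p\le n-2$ and $0<\alpha<1$. For every generator $C$, the randomized bound (10) satisfies $0<\bar\varepsilon_C<1$ and*

$$P(\varepsilon\le\bar\varepsilon_C)=1-\alpha\quad\text{for all }\mu_0,\mu_1,\Sigma.$$

*This holds in particular for the explicit generator $C_0$. Moreover, for fixed $n$ and $p$, $\bar\varepsilon_{C_0}\to0$ in probability as $\Delta\to\infty$.*

*Proof.* See Appendix.

Since $\alpha$ is arbitrary, the theorem also provides exact lower bounds.

## 4 Asymptotically Optimal Exact Bounds

### 4.1 Corrections That Preserve Coverage

The randomization in $C_0$ is of the same order as the sampling error. To reduce it, we use functions of $(T,F)$ that have mean zero under every parameter value. With $\bar r=\bar r_m(\rho t)$, put

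$$A=\rho(\bar r-\rho t),\qquad B=\frac{(p-1)\sigma^3}{\rho}-(m+1)\rho\sigma+\sigma^3t\,\bar r,$$

and define

$$\mathcal T\chi=(\partial_f+B)(\partial_t+A)\chi+(p-1)\,t\rho\sigma^3\chi. \tag{11}$$

**Lemma 4.** *If $\chi$ is smooth with compact support in $\mathbb R\times(0,\infty)$, then $E\,\mathcal T\chi(T,F)=0$ for all $\mu_0,\mu_1,\Sigma$.*

*Proof.* See Appendix.

Thus $C_0+\mathcal T\chi$ always satisfies (C2). We shall choose $\chi$ so that it is close to a step function in $t$, while (C1) and (C3) are retained.

### 4.2 The Refined Bound

Define

$$\hat t(f)=\frac{mf-p/f}{\sqrt N},\qquad s(f)^2=\frac12\left(1+\frac{p}{N\rho^2}\right)\left(1+\frac{m}{N\sigma^2}\right). \tag{12}$$

We measure the amount by which a bound overstates the error by its standardized excess,

$$\mathcal E(\bar\varepsilon)=\frac{\sqrt n\,\{\Phi^{-1}(\bar\varepsilon)-\Phi^{-1}(\varepsilon)\}}{s(F)}.$$

Asymptotic statements refer to the regime

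$$n_0=n_1\to\infty,\qquad p/n\to a_\infty\in[0,1), \tag{13}$$

which includes both fixed and proportionally growing dimension.

**Theorem 3.** *For $n_0=n_1$, $1\le p\le n-2$ and $0<\alpha<1$, there is a generator, depending only on $(n,p,\alpha)$, whose bound $\bar\varepsilon^*$ has the following properties.*

*(a) For every $n$ and $p$, $P(\varepsilon\le\bar\varepsilon^*)=1-\alpha$ for all $\mu_0,\mu_1,\Sigma$.*

*(b) Under (13), for every fixed $\Delta>0$,*

$$\bar\varepsilon^*=\Phi\left(-\frac{\hat t(F)-z_\alpha s(F)+o_P(1)}{\sqrt n}\right), \tag{14}$$

*and $\mathcal E(\bar\varepsilon^*)$ converges in distribution to $N(z_\alpha,1)$.*

*Proof.* See Appendix.

The leading terms in (14) could also be obtained by the delta method from the representations in [5, 13]. What the theorem adds is that a perturbation of smaller order than the sampling error makes the coverage exact, at all parameter values simultaneously.

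### 4.3 Optimality

Call a bound *affine-invariant* if its value is unchanged when the same invertible affine map is applied to all sample points. The bound $\bar\varepsilon^*$ has this property. So does any function of the sample Mahalanobis distance and of the resubstitution, leave-one-out or $k$-fold estimates for LDA.

**Theorem 4.** *Assume (13). Let $\bar\varepsilon$ be any sequence of affine-invariant bounds, possibly randomized, with $P(\varepsilon\le\bar\varepsilon)\ge1-\alpha$ for all parameter values. Let $\omega$ be any smooth probability density with compact support in $(0,\infty)$. Then, for every $x>0$,*

$$\liminf_{n\to\infty}\int P_\Delta\big(\mathcal E(\bar\varepsilon)\ge x\big)\,\omega(\Delta)\,d\Delta\ \ge\ \Phi(z_\alpha-x). \tag{15}$$

*The bound $\bar\varepsilon^*$ attains equality for all $x$ and $\omega$.*

*Proof.* See Appendix.

The support of $\omega$ may be arbitrarily short, and the competitors may be conservative. In this sense exact coverage costs nothing asymptotically.

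### 4.4 Numerical Example

Take $n_0=n_1=50$ and $p=20$. Suppose that the sample Mahalanobis distance, computed with $S/(n-2)$, is 2.8, so that the plug-in error estimate is $\Phi(-1.4)=0.081$. Then $F^2=2$, $\hat t=9.81$ and $s=1.49$. Dropping the $o_P(1)$ term in (14) gives a central estimate of 0.163 and a 95% upper bound of 0.231. The corresponding standard error is $\varphi(0.981)\,s/\sqrt n=0.037$. Counting errors on an independent test set would need about 100 further labeled cases to reach the same precision. These figures evaluate the limiting formula, not the finite-sample bound.

## 5 Conclusion

For two Gaussian classes with a common covariance and equal sample sizes, the actual error of LDA can be bounded from the training data with exactly the stated confidence. This is possible in every dimension in which the classifier is defined, and no parameter need be known. The bound can also be made asymptotically optimal among affine-invariant bounds, in the sense of Theorem 4.

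The coverage is over repeated samples and the auxiliary randomization, and the features must be fixed in advance. For unequal class sizes we have an exact bound on the AUC, but not on the error at the midpoint threshold. We also do not know whether an exact and accurate bound can be a deterministic function of $F$ alone.

## Appendix

### Proof of Lemma 1

Take $\Sigma=I$. The vector $Y=d/\sqrt c\sim N(\theta,I)$ is independent of $S$, whose Wishart density is proportional to $(\det S)^{m/2-1}e^{-\operatorname{tr}S/2}$.

(a) Substitute $Y=\kappa Su$, with $\kappa>0$ and $u$ a unit vector. The Jacobian is $\kappa^{p-1}\det S$. In an orthonormal basis beginning with $u$, let $(x^2,\xi)$ be the first column of $S$, let $S'$ be the Schur complement of the entry $x^2$, and write $\theta=(t,\theta')$. Then $V=x$, $F=\kappa x$, $\|\theta'\|^2=\lambda^2-t^2$, and

$$\det S=x^2\det S',\qquad \operatorname{tr}S=x^2+\frac{\|\xi\|^2}{x^2}+\operatorname{tr}S',\qquad Y=(xf,\kappa\xi).$$

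Integration over $S'$ gives a constant. Integration over $\xi$ gives

$$\int\exp\left\{-\frac{\|\xi\|^2}{2x^2}-\frac{\|\kappa\xi-\theta'\|^2}2\right\}d\xi=(2\pi)^{(p-1)/2}(x\sigma)^{p-1}e^{-\sigma^2\|\theta'\|^2/2}.$$

Since $\kappa x\sigma=\rho$ and $d\kappa\,d(x^2)=2\,df\,dx$, we obtain (6). With $x=\sigma r$, the factor of (6) that depends on $r$ is $r^me^{-r^2/2+\rho tr}$, which proves the statement about the conditional law.

(b) We have $V^2=Y^TS^{-1}Y/Y^TS^{-2}Y$. Condition on $Y$ and rotate it onto the first axis, which preserves the law of $S$. Block inversion gives

$$F^2=\frac{\|Y\|^2}{S_{11\cdot2}},\qquad V^2=\frac{S_{11\cdot2}}{1+\|\beta\|^2},\qquad \beta=S_{22}^{-1}S_{21}, \tag{16}$$

where $S_{11\cdot2}=S_{11}-S_{12}\beta$. By standard Wishart theory [21], $S_{11\cdot2}\sim\chi_m^2$ is independent of $(\beta,S_{22})$, and $\beta\sim N(0,S_{22}^{-1})$ given $S_{22}$. Hotelling's theorem then shows that $\|\beta\|^2$ is distributed as $\chi^2_{p-1}/\chi^2_{m+1}$. $\square$

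### Proof of Lemma 2

The argument adapts the positivity of the resolvent for nonincreasing Volterra kernels [22].

Consider first $\delta,l>0$, and let $K(\delta,l)=P(e(\delta,\gamma)\le\Phi(-l))$. As $|\gamma|$ grows, $e(\delta,\gamma)$ increases strictly from $\Phi(-\delta)$ to $1/2$. Hence $K=0$ for $\delta\le l$. For $\delta>l$, we have $K=2\Phi(\sqrt n\,\Gamma)-1$, where $\Gamma>0$ solves $e(\delta,\Gamma)=\Phi(-l)$. Since $\partial_\delta\Gamma=\coth(\delta\Gamma)$, the function $K(\cdot,l)$ is a distribution function with density

$$k(\delta,l)=2\sqrt n\,\varphi(\sqrt n\,\Gamma)\coth(\delta\Gamma),\qquad\delta>l.$$

The last factor decreases in $\delta$, and $x\coth x\ge1$, so

$$\partial_\delta\log k\le-n\Gamma\coth(\delta\Gamma)\le-n/\delta.$$

Thus $\delta^nk(\delta,l)$ is nonincreasing on $(l,\infty)$. By hypothesis, $\delta^nh(\delta)$ is nondecreasing on $(0,\infty)$.

Let $l_j=j2^{-q}$ and $I_j=(l_j,l_{j+1}]$ for $j\ge1$, and define

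$$k_{ji}=\frac{\int_{I_j}k(\delta,l_i)\,d\delta}{\int_{I_j}\delta^{-n}d\delta},\qquad h_j=\frac{\int_{I_j}h(\delta)\,d\delta}{\int_{I_j}\delta^{-n}d\delta}.$$

These are weighted averages of $\delta^nk$ and $\delta^nh$ over $I_j$. Therefore $k_{ji}$ is positive and nonincreasing in $j\ge i$, and $h_j$ is nonnegative and nondecreasing. Solve $\sum_{i\le j}\pi_ik_{ji}=h_j$ successively for $\pi_1,\pi_2,\dots$. Clearly $\pi_1\ge0$. If $\pi_1,\dots,\pi_{j-1}\ge0$, then

$$\sum_{i<j}\pi_ik_{ji}\le\sum_{i<j}\pi_ik_{j-1,i}=h_{j-1}\le h_j,$$

so $\pi_j\ge0$. Summing over cells gives $\sum_i\pi_iK(l_j,l_i)=H(l_j)-H(l_1)$. Letting $j\to\infty$ gives $\sum_i\pi_i=1-H(l_1)$.

As $q\to\infty$, the measures with masses $\pi_i$ at $l_i$ converge weakly along a subsequence to a measure $\nu_+$ on $[0,\infty]$ of mass $1-H(0)$. For $\delta>0$, the function $K(\delta,\cdot)$ is continuous on $[0,\infty]$, with values 1 and 0 at the endpoints. Hence

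$$\int K(\delta,l)\,\nu_+(dl)=H(\delta)-H(0)$$

for dyadic $\delta>0$, and by continuity for all $\delta>0$. Letting $\delta\to0$ and $\delta\to\infty$ shows that $\nu_+$ has no mass at either endpoint.

Since $e(-\delta,\gamma)=1-e(\delta,\gamma)$, the same argument gives a measure $\nu_-$ on $(-\infty,0)$, of mass $H(0)$, such that

$$\int P\big(e(\delta,\gamma)>\Phi(-l)\big)\,\nu_-(dl)=H(0)-H(\delta),\qquad\delta<0.$$

The sign of $1/2-e(\delta,\gamma)$ is that of $\delta$. It follows that a variable $\ell$ with law $\nu_++\nu_-$ satisfies (9). $\square$

### Proof of Lemma 3

Only (C3) remains to be proved. Fix $f$ and let $H_1(y)=E_yG(\sigma r)$. Since $m+1\le n$ and $H_1'>0$, it suffices to show that $|y|^{m+1}H_1'(y)$ is nondecreasing in $|y|$ on each half-line.

*Step 1: moment inequalities.* Fix $i\ge0$ in (5) and omit it from $\bar r_i$ and $v_i$. The density is that of $N(y,1)$ multiplied by a nondecreasing log-concave function. Hence $\bar r\ge y$, and $v\le1$ by the Brascamp–Lieb variance inequality [23]. Integration by parts gives, for polynomials $g$,

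$$E[g(r)(r^2-yr-i-1)]=E[rg'(r)]. \tag{17}$$

Taking $g=1$ and differentiating in $y$, we get

$$v=i+1+y\bar r-\bar r^2,\qquad v'=\bar r+(y-2\bar r)v,\qquad v''=2v(1-v)+(y-2\bar r)v'. \tag{18}$$

By the last equation, once $v'$ is positive it stays positive. Also $v>0$, and $v\to0$ as $y\to-\infty$. Thus $v'>0$ everywhere. The second equation now gives $|y|v\le\bar r$ for $y<0$. The same holds for $y>0$, because $v\le1$ and $y\le\bar r$.

By (17), $\operatorname{Cov}(r,r^2-yr)=\bar r$ and $\operatorname{Var}(r^2-yr)=2v+2\bar r^2-y\bar r$. The Cauchy–Schwarz inequality and (18) give $v'\le2v^2/\bar r$, and so $|y|v'\le2v$. We conclude that:

- on $y>0$, both $y/\bar r_i$ and $v_i$ are nondecreasing;
- on $y<0$, both $|y|\bar r_i$ and $y^2v_i$ are nondecreasing in $|y|$.

*Step 2: a comparison.* This step is an instance of the variation-diminishing property of exponential families [24]. Let $H_j(y)=E_yG_j(r)$, $j=1,2$, where $G_2'>0$ and $G_1'/G_2'$ is nondecreasing. We claim that $H_1'/H_2'$ is nondecreasing.

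Fix $y$, let $\kappa=H_1'(y)/H_2'(y)$, and let $J$ be $G_1-\kappa G_2$ minus its mean. Then $J$ is orthogonal to $1$ and $r$ under $P_y$. Its derivative changes sign at most once, from negative to positive. So either $J=0$ or $\{J<0\}$ is an interval $(r_1,r_2)$. In the second case $r_2<\infty$, since otherwise $E_y[J(r)(r-r_1)]<0$. Therefore

$$H_1''-\kappa H_2''=E_y[J(r)(r-\bar r_m)^2]=E_y[J(r)(r-r_1)(r-r_2)]\ge0,$$

which proves the claim. Replacing $G_1$ by $-G_1$ gives the corresponding statement for nonincreasing ratios.

*Step 3.* Take $G_1(r)=G(\sigma r)$, whose derivative is proportional to $r^{m-1}/(\sigma^mr^m+x_\alpha^m)^2$.

For $y>0$, take $G_2=-r^{-m}$. Then $G_1'/G_2'$ increases, and $H_2=-\prod_{i=0}^{m-1}\bar r_i^{-1}$. Thus

$$y^{m+1}H_2'=\left(\prod_{i=0}^{m-1}\frac y{\bar r_i}\right)\sum_{j=0}^{m-1}\frac y{\bar r_j}\,v_j.$$

For $y<0$, take $G_2=r^m$. Then $G_1'/G_2'$ decreases, and $H_2=\prod_{i=m}^{2m-1}\bar r_i$. Thus, with indices in the same range,

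$$|y|^{m+1}H_2'=\sum_j y^2v_j\prod_{i\ne j}|y|\bar r_i.$$

In both cases, Steps 1 and 2 show that $|y|^{m+1}H_2'$ and $H_1'/H_2'$ are positive and nondecreasing in $|y|$. So is their product. $\square$

### Proof of Theorem 2

Condition (C3) is unchanged by rescaling $t$, so Lemma 2 applies for every $f$.

The law of $\ell$ can be chosen measurably in $f$. Indeed, consider the pairs $(f,\nu)$, with $\nu$ a probability measure on $[-\infty,\infty]$, that satisfy (9) for all $\delta\ne0$. They form a closed set with nonempty compact sections, and such a set has a Borel selection [25]. Letting $\delta\to0^\pm$ and $\delta\to\pm\infty$ shows that each such $\nu$ has no mass at $0$ or $\pm\infty$, and satisfies (9) at $\delta=0$ as well.

The variable $\gamma$ in (3) is independent of $(T,F,\ell)$, and $\ell$ is independent of $T$ given $F$. Hence (9) gives $P(\varepsilon\le\bar\varepsilon_C\mid T,F)=C(T,F)$, and (C2) gives exactness.

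Let $\gamma'$ be an independent copy of $\gamma$, and put $L=\sqrt n\,R(\ell,\gamma')$. Given $F$, the variable $L$ has distribution function $C(\cdot,F)$. By (4),

$$e^{-\gamma'^2/2}\le\sqrt n\,\ell/L\le1. \tag{19}$$

As $\Delta\to\infty$ we have $F\to\infty$ in probability, and $C_0(t,f)\to0$ as $f\to\infty$ for each $t$. So for $C=C_0$, both $L$ and $\ell$ tend to infinity in probability. $\square$

### Proof of Lemma 4

Let $\eta=\lambda^2-t^2$. Integrating (6) over $x$ shows that the density of $(u,F)$ is a constant times

$$g(t,f,\lambda)=\rho^{p-1}\sigma^{m+1}Z_m(\rho t)\exp\{-t^2/2-\sigma^2\eta/2\}.$$

Since $d\rho/df=\sigma^3$ and $d\sigma/df=-\rho\sigma^2$,

$$\partial_t\log g=A,\qquad\partial_f\log g=B+\rho\sigma^3\eta,\qquad\partial_\lambda\log g=-\sigma^2\lambda. \tag{20}$$

Put $\psi=(\partial_t+A)\chi$. Integration by parts in $f$ gives

$$E[(\partial_f+B)\psi]=-E[\rho\sigma^3\eta\psi].$$

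On the unit sphere, the function $t=\theta^Tu$ has squared gradient $\eta$ and Laplacian $-(p-1)t$. The divergence theorem, applied to $\chi g\nabla t$, gives for every $f$

$$\int\{\eta\psi-(p-1)t\chi\}\,g\,du=0. \tag{21}$$

For $p=1$ this is trivial, since $\eta=0$. Multiplying (21) by $\rho\sigma^3$ and integrating over $f$ completes the proof. $\square$

### Local Expansions

The last two proofs use the coordinate $z=(t-\hat t(f))/s(f)$ and the notation

$$a=\frac pN,\qquad b=\frac mN=1-a,\qquad v_*=\frac b{b+\sigma^2},\qquad\tau^2=\frac{b(1+a)}2.$$

By (12), $s^2=(a+\rho^2)(b+\sigma^2)/(2\rho^2\sigma^2)$. It follows that

$$D:=\frac{\sigma(a+\rho^2)}{\rho s}=\frac{2\rho\sigma^3s}{b+\sigma^2},\qquad\sigma^2v_*(1+\rho^2s^2v_*)=\tau^2. \tag{22}$$

We also need a second operator, which involves no derivative in $f$:

$$\mathcal S\chi=(\partial_t+A-\sigma^2t)(\partial_t+A)\chi-(p-1)\sigma^2\chi.$$

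**Lemma 5.** *Let $\chi$ be a smooth function of $(z,f,a)$, regarded as a function of $(t,f)$. As $n\to\infty$, uniformly on compact subsets of $\{z\in\mathbb R,\ f>0,\ 0\le a<1\}$,*

$$C_0=\Psi(z)+o(1),\qquad\Psi(z)=\Phi\left(\rho s\sqrt{v_*}\,z+\frac{z_\alpha\tau}{\sigma\sqrt{v_*}}\right), \tag{23}$$

$$N^{-1}\mathcal T\chi=-bD\,(\partial_z\chi-z\chi)+o(1),\qquad N^{-1/2}\mathcal S\chi=D\,(\partial_z\chi-z\chi)+o(1). \tag{24}$$

*These expansions may be differentiated in $z$ any fixed number of times. Moreover, $\int\Psi\varphi=1-\alpha$.*

*Proof.* Let $\zeta=\rho sz$ and $r_*=\sqrt N\,b/\sigma$. Then $y=\rho t=\sqrt N(b/\sigma-\sigma)+\zeta$. Under $P_y$, the log-density of $q=r-r_*$ is, up to a constant,

$$\zeta q-\frac{q^2}2+m\left\{\log\left(1+\frac q{r_*}\right)-\frac q{r_*}\right\}.$$

This is at most $\zeta q-q^2/2$, and for bounded $q$ it equals $\zeta q-q^2/(2v_*)+o(1)$. By dominated convergence, $q$ is asymptotically $N(v_*\zeta,v_*)$, in density and with all moments. Differentiation in $z$ only inserts powers of $q$ into the integrals, so the same domination covers the derivatives. In particular,

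$$\bar r=\sqrt N\,b/\sigma+v_*\zeta+o(1),\qquad\bar r-y=\sqrt N\,\sigma-(1-v_*)\zeta+o(1). \tag{25}$$

By Lemma 1(b) and the delta method, $V-\sqrt N\,b$ is asymptotically $N(0,\tau^2)$. If $\Lambda$ is a standard logistic variable, then $G(x)=P(xe^{-\Lambda/m}\ge x_\alpha)$. Also $xe^{-\Lambda/m}=x+o_P(1)$ for $x=O(\sqrt N)$. Hence $x_\alpha=\sqrt N\,b-z_\alpha\tau+o(1)$. Since $\sigma r=\sqrt N\,b+\sigma q$, we get (23). The second identity in (22) gives $\int\Psi\varphi=\Phi(z_\alpha)$.

Expanding (11), and using the first equation of (18), we find

$$\mathcal T\chi=\chi_{tf}+A\chi_f+B\chi_t+Q\chi,\qquad Q=N\sigma^3\bar r-(m+1)\sigma(\bar r-y)+\sigma^3(\bar r-2y).$$

By (25) and (22), up to $o(1)$ terms,

$$\frac A{\sqrt N}=\rho\sigma,\qquad\frac BN=\frac{a\sigma(\sigma^2-b)}\rho,\qquad\frac QN=\sigma\zeta\{\sigma^2v_*+b(1-v_*)\}=bDz.$$

Furthermore, $\chi_t=s^{-1}\partial_z\chi$, $\chi_{tf}=O(\sqrt N)$, and

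$$\chi_f=-\sqrt N\,(b+a\sigma^2/\rho^2)\,s^{-1}\partial_z\chi+O(1).$$

The limiting coefficient of $\partial_z\chi$ in $N^{-1}\mathcal T\chi$ is therefore

$$\frac\sigma{\rho s}\{a(\sigma^2-b)-b\rho^2-a\sigma^2\}=-bD.$$

This proves the first expansion in (24).

For the second, write

$$\mathcal S\chi=\chi_{tt}+(2A-\sigma^2t)\chi_t+\{A_t+A(A-\sigma^2t)-(p-1)\sigma^2\}\chi.$$

Here $\chi_{tt}$ and $A_t$ are bounded. By (25),

$$A=\sqrt N\rho\sigma-\rho(1-v_*)\zeta+o(1),\qquad A-\sigma^2t=\frac{\sqrt N\,a\sigma-(1-\rho^2v_*)\zeta}\rho+o(1).$$

So the coefficient of $\partial_z\chi$ is $\sqrt N D+O(1)$. In the coefficient of $\chi$, the terms of order $N$ cancel, leaving

$$-\sqrt N\,\sigma\zeta\{1-\rho^2v_*+a(1-v_*)\}+o(\sqrt N)=-\sqrt N\,Dz+o(\sqrt N).\qquad\square$$

### Proof of Theorem 3

*Step 1: a limiting target.* Fix an integer $j\ge2$. Let $\vartheta:\mathbb R\to[0,1)$ be smooth, compactly supported and not identically zero. Let $\beta$ be a smooth, compactly supported probability density. Define a distribution function $\tilde\Psi$ by

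$$\tilde\Psi'(z)=\{1-\vartheta(z)\}\Psi'(z)+\beta(z-z_*)\int\vartheta\Psi',$$

where $z_*$ is determined by $\int(\tilde\Psi'-\Psi')\Phi=0$. This equation has a unique solution, smooth in $(f,a)$, because $z_*\mapsto\int\beta(z-z_*)\Phi(z)\,dz$ has positive derivative and range $(0,1)$. Then $\tilde\Psi'>0$, the difference $\tilde\Psi-\Psi$ has compact support, and $\int(\tilde\Psi-\Psi)\varphi=0$.

By Lemma 5, $\int\Psi'\Phi=\alpha$. So as $\vartheta$ increases to 1 and the support of $\beta$ shrinks to the origin, $z_*\to-z_\alpha$ uniformly on compact sets of $(f,a)$. Choose $\vartheta$ and $\beta$ so that $\tilde\Psi$ gives mass at least $1-1/j$ to the interval $|z+z_\alpha|\le1/j$ whenever $1/j\le f\le j$ and $a\le1-1/j$.

*Step 2: an exact correction.* Let $\xi(f)\in[0,1]$ be smooth, compactly supported in $(0,\infty)$, and equal to 1 on $[1/j,j]$. Put

$$\chi(z,f,a)=-\frac{\xi(f)}{bD\,\varphi(z)}\int_{-\infty}^z(\tilde\Psi-\Psi)\varphi,\qquad C_j=C_0+N^{-1}\mathcal T\chi.$$

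For $a\le1-1/j$, the support of $\chi$ lies in a fixed compact rectangle in $(z,f)$. We enlarge this rectangle to include $|z+z_\alpha|\le1/j$ for all $f$ in the support of $\xi$. By (8) and Lemma 4, $C_j$ satisfies (C2) exactly. Outside the rectangle, $C_j=C_0$. On the rectangle, Lemma 5 gives

$$C_j=(1-\xi)\Psi+\xi\tilde\Psi+o(1)$$

uniformly, together with two derivatives in $z$. Thus, for large $n$, $\partial_tC_j$ is bounded below there by a positive constant, $\partial_t^2C_j$ is bounded, and $|t|=O(\sqrt n)$. This gives (C1) and (C3).

Hence there is a number $M_j$ such that $C_j$ is a generator whenever $n\ge M_j$ and $a\le1-1/j$. Increasing $M_j$ if necessary, $C_j(\cdot,f)$ also gives mass at least $1-2/j$ to $|z+z_\alpha|\le1/j$ for all $f\in[1/j,j]$.

*Step 3: conclusion.* Take the $M_j$ strictly increasing. Given $(n,p)$, let $j$ be the largest index with $M_j\le n$. Use $C_j$ if this index exists and $a\le1-1/j$, and use $C_0$ otherwise. Part (a) follows from Theorem 2.

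Under (13), $j\to\infty$. By (16), with $\lambda^2=n\Delta^2/4$,

$$F^2\to\frac{a_\infty+\Delta^2/4}{1-a_\infty}\quad\text{in probability}. \tag{26}$$

So the variable $L$ in (19) equals $\hat t(F)-z_\alpha s(F)+o_P(1)$. Since $L=O_P(\sqrt n)$, (19) gives $\sqrt n\,\ell=L+O_P(n^{-1/2})$, which is (14).

Let $Z=(T-\hat t(F))/s(F)$. For every $\alpha$ we have $P(T\ge L)=1-\alpha$ by (C2), while $(L-\hat t)/s\to-z_\alpha$ in probability. Therefore $Z$ converges in distribution to $N(0,1)$. By (3) and (4),

$$-\sqrt n\,\Phi^{-1}(\varepsilon)=T+o_P(1). \tag{27}$$

Hence $\mathcal E(\bar\varepsilon^*)=Z+z_\alpha+o_P(1)$. $\square$

### Proof of Theorem 4

By invariance, we may take $\Sigma=I$, $\mu_0=-\mu_1$, and $\theta$ along the first axis. Let $\Delta$ be random with density $\omega$. All probabilities below include this randomness.

*Step 1: given $F$, the bound is independent of $(\Delta,\varepsilon)$.* In an orthonormal basis of within-class contrasts, the residual matrix is $S^{1/2}\Omega$. Here $\Omega$ is uniformly distributed over the $p\times(n-2)$ matrices with orthonormal rows, and is independent of $(\Delta,\hat\mu_0,\hat\mu_1,S)$. Apply to the sample the map $x\mapsto OS^{-1/2}(x-\hat\mu)$, where $O$ is an orthogonal matrix, determined by $(d,S)$, that takes $S^{-1/2}d$ to the positive first axis. The transformed sample is a function of $F$ and $O\Omega$. The matrix $O\Omega$ is again uniform and independent of $(\Delta,\hat\mu_0,\hat\mu_1,S)$. The assertion follows from the invariance of $\bar\varepsilon$.

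*Step 2: given $F$, the variable $Z$ is asymptotically standard normal.* Let $\chi$ be smooth in $t$, but only bounded and measurable in $f$, with compact support. Put $\psi=(\partial_t+A)\chi$. At fixed $u$ we have $t=\lambda u_1$. Multiply the joint density of $(\lambda,u,F)$ by $\lambda\psi$, and integrate the derivative of the product in $\lambda$. By (20),

$$E\left[T\psi_t+\left(1+\frac{\Delta\omega'(\Delta)}{\omega(\Delta)}+TA-\sigma^2\lambda^2\right)\psi\right]=0.$$

Substituting $\lambda^2=T^2+\eta$ and using (21), we get

$$E\left[T\,\mathcal S\chi+\left(1+\frac{\Delta\omega'(\Delta)}{\omega(\Delta)}\right)\psi\right]=0. \tag{28}$$

By (26), there is a compact interval $I\subset(0,\infty)$ with $P(F\in I)\to1$ on which $\hat t/\sqrt N$ is bounded away from zero for large $n$. Let $g_0$ be smooth and compactly supported, with $\int g_0\varphi=0$. Then $\chi_0(z)=\varphi(z)^{-1}\int_{-\infty}^zg_0\varphi$ has compact support and satisfies $\chi_0'-z\chi_0=g_0$. In (28), take

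$$\chi=\frac{\chi_0(z)\,k(f)}{\sqrt N\,D\,\hat t(f)},$$

where $k$ is measurable, $|k|\le1$, and $k=0$ outside $I$. Uniformly in $k$, we have $\psi=O(N^{-1/2})$, and (24) gives $t\,\mathcal S\chi=k(f)g_0(z)+o(1)$. Since $\int|\Delta\omega'(\Delta)|\,d\Delta<\infty$, taking the supremum over $k$ yields

$$E\big|E[g_0(Z)\mid F]\big|\to0.$$

Now let $g_1$ be any smooth, compactly supported function. Let $g_2$ be a smooth, compactly supported function with values in $[0,1]$, equal to 1 on a long interval about the origin. Apply the last result to

$$g_0=g_1-g_2\,\frac{\int g_1\varphi}{\int g_2\varphi}.$$

The sequence $Z$ is tight, by the proof of Theorem 3 and dominated convergence over $\Delta$. Lengthening the interval therefore shows that $E[g_1(Z)\mid F]\to\int g_1\varphi$ in probability. Since $\Phi$ is continuous,

$$\sup_z\big|P(Z\ge z\mid F)-\Phi(-z)\big|\to0\quad\text{in probability}. \tag{29}$$

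By (27), the same holds with $Z$ replaced by $Z'=(-\sqrt n\,\Phi^{-1}(\varepsilon)-\hat t)/s$.

*Step 3: convexity.* Let $Y=(-\sqrt n\,\Phi^{-1}(\bar\varepsilon)-\hat t)/s$, so that $\mathcal E(\bar\varepsilon)=Z'-Y$. By Step 1 and (29), for every $x\ge0$,

$$P(\mathcal E(\bar\varepsilon)\ge x)=E\,\Phi(-Y-x)+o(1).$$

At $x=0$, the coverage assumption gives $\liminf E\,\Phi(-Y)\ge1-\alpha$. For $x>0$, the map $q\mapsto\Phi(\Phi^{-1}(q)-x)$ is increasing and convex on $[0,1]$, because its derivative is $\exp\{x\Phi^{-1}(q)-x^2/2\}$. Jensen's inequality gives (15). Equality for $\bar\varepsilon^*$ follows from Theorem 3(b) and dominated convergence. $\square$
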